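# Positive Observers in Gap Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ohlin, Rantzer and Tegling on stabilizing a discrete-time linear system by linear feedback from upper and lower positive Luenberger estimates. Taking the gaps between zero, the lower estimate, the state and the upper estimate as coordinates, both invariance and stability are read off one block triangular matrix. The theorem carries a sign condition on the lower observer gain. The same matrix gives an exact criterion without that condition, and reproves the authors' result on convergence in expectation under additive noise of constant mean. Inputs are unconstrained throughout, as in the original theorems.

## I. Introduction

This paper simplifies the proof of the main result of Ohlin, Rantzer and Tegling [1, Theorem 1]. Their result concerns a discrete-time linear system controlled by linear feedback from two observers, subject to the ordering $0\le\underline{x}\le x\le\overline{x}$ of the estimates and the state. Under the condition $\underline{L}C\ge0$ on the lower observer gain, it reduces stabilization to one positive state feedback problem and one positive observation problem. Our proof uses the three gaps in the ordering as state variables. The ordering then defines the nonnegative orthant, so it is preserved exactly when the closed-loop matrix is nonnegative. No result of [1] is assumed, and only elementary linear algebra is needed.

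Positive observers were studied for compartmental systems in [2]. Linear programming methods for positive observation and positive state feedback appear in [3] and [4]. The work [3] also contains an impossibility result for stabilization by positive observers, which [1] circumvents by asking for invariance of the ordering rather than of the whole orthant. An earlier positive result is [5, Theorem 2], on multi-agent systems, where the observer is started at zero so that it stays below the state. The authors of [5] attribute this initialization to still earlier work. Their proof uses a nonnegative input matrix and a nonpositive feedback gain, neither of which is assumed in [1].

Both [1] and [5] take the plant state and the estimation errors as coordinates. In these coordinates the ordering does not define an orthant. Most of the work in [1] is therefore an invariance lemma, proved by a chain of inequalities in one direction and by several choices of test state in the other. We replace the plant state by the lower estimate, after which neither argument is needed. The ingredients are classical. Estimate and error are standard coordinates for the separation principle [6], a simplicial cone is an orthant in the basis of its generators [7], and positive error dynamics are the basis of interval observers [8]. Our contribution is to notice that, for this problem, a single choice of coordinates both turns the cone into an orthant and keeps the dynamics triangular.

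Section II fixes the setting, and Section III contains the complete proof of the main theorem. Section IV removes the condition $\underline{L}C\ge0$, Section V treats noise, and Section VI concludes.

## II. Preliminaries

### A. Notation

Inequalities between vectors or matrices are entrywise. The vector of ones is $\mathbf{1}$, the $j$th unit vector is $e_j$, and $x^+$ stands for $x(t+1)$. A square matrix $M$ is *Schur* if all its eigenvalues have modulus less than one, or equivalently if $M^t\to0$. A set is *invariant* if no trajectory starting in it leaves it.

### B. Problem setup

The plant is

$$
x^+=Ax+Bu,\qquad y=Cx, \tag{1}
$$

with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and $y\in\mathbb{R}^p$. Positive systems, for which $A\ge0$, are the motivating case, but all results below hold for arbitrary real $A$, $B$ and $C$.

## III. Positive observers

Following [1], consider a lower and an upper estimate with a joint feedback law:

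$$
\begin{aligned}
\underline{x}^+&=A\underline{x}+Bu+\underline{L}(y-C\underline{x}),\\
\overline{x}^+&=A\overline{x}+Bu+\overline{L}(y-C\overline{x}),\\
u&=\underline{K}\,\underline{x}+\overline{K}\,\overline{x}.
\end{aligned} \tag{2}
$$

The four gains are *stabilizing* if the closed loop (1)–(2) is asymptotically stable. The set to be kept invariant is

$$
\mathcal{X}=\{(x,\overline{x},\underline{x}) : 0\le\underline{x}\le x\le\overline{x}\}.
$$

### A. Closing the loop

Define the *gap coordinates* $z=(z_1,z_2,z_3)$ by

$$
z_1=\underline{x},\qquad z_2=x-\underline{x},\qquad z_3=\overline{x}-x. \tag{3}
$$

This change of variables is inverted by taking partial sums, and it maps $\mathcal{X}$ onto the orthant $\{z\ge0\}$. We have

$$
u=(\underline{K}+\overline{K})z_1+\overline{K}z_2+\overline{K}z_3,\qquad y-C\underline{x}=Cz_2,\qquad y-C\overline{x}=-Cz_3 .
$$

Since $Bu$ cancels in $z_2^+$ and $z_3^+$, the closed loop is $z^+=Mz$ with

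$$
M=\begin{bmatrix}
A+B(\underline{K}+\overline{K}) & B\overline{K}+\underline{L}C & B\overline{K}\\
0 & A-\underline{L}C & 0\\
0 & 0 & A-\overline{L}C
\end{bmatrix}. \tag{4}
$$

We write $M_{ij}$ for the blocks of $M$.

**Lemma 1.** *The set $\mathcal{X}$ is invariant if and only if $M\ge0$. The gains are stabilizing if and only if $M_{11}$, $M_{22}$ and $M_{33}$ are Schur.*

*Proof.* A matrix maps the orthant into itself exactly when its columns are nonnegative. The eigenvalues of a block triangular matrix are those of its diagonal blocks. ∎

The main theorem now follows by inspection of (4). The choices of gains in the proof are those of [1].

**Theorem 1** ([1, Theorem 1]). *For the system (1), statements (i) and (ii) are equivalent.*

*(i) For some $K\in\mathbb{R}^{m\times n}$ and $L\in\mathbb{R}^{n\times p}$ with $LC\ge0$, both $A+BK$ and $A-LC$ are nonnegative and Schur.*

*(ii) Some stabilizing gains in (2), with $\underline{L}C\ge0$, make $\mathcal{X}$ invariant.*

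*Proof.* (i) ⟹ (ii): Set $\underline{K}=K$, $\overline{K}=0$ and $\underline{L}=\overline{L}=L$. Then

$$
M=\begin{bmatrix}A+BK&LC&0\\0&A-LC&0\\0&0&A-LC\end{bmatrix}
$$

is nonnegative with Schur diagonal blocks, and Lemma 1 gives (ii).

(ii) ⟹ (i): Set $K=\underline{K}+\overline{K}$ and $L=\underline{L}$. Then $LC\ge0$, and by Lemma 1 the blocks $M_{11}=A+BK$ and $M_{22}=A-LC$ are nonnegative and Schur. ∎

Applying the two implications in turn recovers [1, Corollary 1].

**Corollary 1.** *If statement (ii) of Theorem 1 holds, then it holds with $\overline{K}=0$.*

**Remark 1.** The invariance criterion of [1, Lemma 1] consists of six inequalities. Five of them say that the five nontrivial blocks in (4) are nonnegative. The sixth is $A+B\overline{K}\ge0$, which [1] notes is redundant when $A\ge0$. It is redundant for every $A$, since $A+B\overline{K}=M_{12}+M_{22}$. Lemma 1 thus contains the criterion of [1] in full.

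**Remark 2.** Theorem 1 remains true if "stabilizing" is weakened to mean that $x(t)\to0$ from every initial point in $\mathcal{X}$. Indeed, invariance gives $0\le z_1,z_2\le x$, so $z_1$ and $z_2$ also tend to zero. The initial points $z=(e_j,0,0)$ and $z=(0,e_j,0)$ give $z_1(t)=M_{11}^te_j$ and $z_2(t)=M_{22}^te_j$, respectively. Hence $M_{11}$ and $M_{22}$ are Schur, which is all the stability that the proof of (ii) ⟹ (i) uses.

**Remark 3.** The choice of first coordinate matters. With $\overline{K}=0$ and $\underline{K}=K$, the plant state obeys $x^+=(A+BK)x-BKz_2$. A nonnegative matrix in the coordinates $(x,z_2)$, as used in [5], therefore requires $BK\le0$. This is too restrictive for Theorem 1. For $A=\operatorname{diag}(1.2,0)$, $B=[1\ \ {-1}]^\top$ and $C=I$, statement (i) holds with $K=[-0.5\ \ 0]$ and $L=A$. However, $BK\le0$ forces $K=0$, which does not stabilize.

## IV. Relaxed conditions

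An example in [1] shows that more systems can be stabilized once $\underline{L}C\ge0$ is dropped. The matrix (4) shows exactly which ones. The gain $\underline{K}$ occurs only in the sum $\underline{K}+\overline{K}$, so $\overline{K}$ can be used to compensate for negative entries of $\underline{L}C$ without affecting stability. The rows in which this is possible are

$$
S=\{\,i : (Bh)_i>0 \text{ for some } h\in\mathbb{R}^m \text{ with } Bh\ge0\,\}.
$$

This set depends on $B$ alone. The following criterion is not stated in [1].

**Proposition 1.** *For the system (1), statements (i) and (ii) are equivalent.*

*(i) For some $K$ and $L$, both $A+BK$ and $A-LC$ are nonnegative and Schur, and every row of $LC$ with index outside $S$ is nonnegative.*

*(ii) Some stabilizing gains in (2) make $\mathcal{X}$ invariant.*

*Proof.* (i) ⟹ (ii): For each $i\in S$ pick a vector as in the definition of $S$, and let $h$ be their sum (zero if $S$ is empty). Then $Bh\ge0$, with strict inequality in the rows of $S$. Put $\overline{K}=\alpha h\mathbf{1}^\top$. For sufficiently large $\alpha>0$, both $B\overline{K}$ and $B\overline{K}+LC$ are nonnegative. With $\underline{K}=K-\overline{K}$ and $\underline{L}=\overline{L}=L$, the matrix $M$ is nonnegative with Schur diagonal blocks, and Lemma 1 applies.

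(ii) ⟹ (i): Set $K=\underline{K}+\overline{K}$ and $L=\underline{L}$. By Lemma 1, $A+BK$ and $A-LC$ are nonnegative and Schur, and $B\overline{K}\ge0$. By the definition of $S$, the rows of $B\overline{K}$ outside $S$ vanish. In those rows, $LC$ agrees with $M_{12}\ge0$. ∎

The searches for $K$ and $L$ are therefore independent even without the sign condition.

**Example 1.** The system of [1, Example 1] is

$$
A=\begin{bmatrix}1.2&0.2\\0&0.2\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}1&-1\end{bmatrix}.
$$

Here $LC\ge0$ forces $L=0$, and $A$ is not Schur, so the statements of Theorem 1 fail. On the other hand $S=\{1,2\}$, so Proposition 1 places no sign condition on $LC$. The choice $L=[0.3\ \ 0]^\top$, $K=-LC$ gives

$$
A+BK=A-LC=\begin{bmatrix}0.9&0.5\\0&0.2\end{bmatrix},
$$

which is nonnegative and Schur. The system can thus be stabilized with $\mathcal{X}$ invariant.

## V. Stochastic noise

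The second theorem of [1] keeps the controller (2) and replaces the plant by

$$
x^+=Ax+Bu+Ew,\qquad y=Cx+Fv, \tag{5}
$$

where $\mathbb{E}[w(t)]=\mathbf{1}$ and $\mathbb{E}[v(t)]=\mathbf{1}$ for all $t$. The sign assumptions made in [1] on $E$, $w$ and $v$ are not needed here. Let $X=\mathbb{E}[(x,\overline{x},\underline{x})]$ and $Z=\mathbb{E}[z]$. The noise adds $\underline{L}Fv$, $Ew$ and $\overline{L}Fv$ to the updates of $\underline{x}$, $x$ and $\overline{x}$, respectively. Taking gaps and expectations yields

$$
Z^+=MZ+d,\qquad
d=\begin{bmatrix}\underline{L}F\mathbf{1}\\ E\mathbf{1}-\underline{L}F\mathbf{1}\\ \overline{L}F\mathbf{1}-E\mathbf{1}\end{bmatrix}. \tag{6}
$$

The three noise inequalities of [1] are precisely $d\ge0$.

**Theorem 2** ([1, Theorem 2]). *For the system (5) under the controller (2) with fixed gains, statements (i) and (ii) are equivalent.*

*(i) $M\ge0$, $d\ge0$, and $M_{11}$, $M_{22}$, $M_{33}$ are Schur.*

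*(ii) The mean dynamics have a fixed point $X^*\in\mathcal{X}$ such that, for every $X(0)\in\mathcal{X}$, the trajectory $X(t)$ stays in $\mathcal{X}$ and tends to $X^*$.*

*Proof.* (i) ⟹ (ii): For $Z(0)\ge0$, the solution $Z(t)=M^tZ(0)+\sum_{k<t}M^kd$ is nonnegative. Since $M$ is Schur, it tends to the fixed point $(I-M)^{-1}d$, which is therefore nonnegative as well.

(ii) ⟹ (i): Starting from $Z(0)=se_j$ gives $sMe_j+d\ge0$ for all $s\ge0$ and all $j$. Taking $s=0$ shows that $d\ge0$, and letting $s\to\infty$ shows that $M\ge0$. The trajectories from $e_j$ and from $0$ have the same limit, so their difference $M^te_j$ tends to zero. Hence $M$ is Schur, and so are its diagonal blocks. ∎

**Remark 4.** Statement (ii) makes explicit that $X^*$ is common to all initial conditions. The statement in [1] has to be read in this way. Otherwise $A=I$, with $E$ and all gains zero, would be a counterexample, since every point is then fixed.

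## VI. Conclusion

In gap coordinates, the ordering of the state and its estimates is nonnegativity of the state vector, and the closed loop is block triangular. The invariance lemma, both theorems and the corollary of [1] all follow from the matrix (4) and its affine version (6). The same matrix shows that one of the six invariance conditions is always redundant, and that the design separates even without the condition $\underline{L}C\ge0$. This last step may use large gains, so the corresponding question under input constraints is not settled here.
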